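# Smooth Convex Interpolation on Convex Sets is as Hard as Maximum Clique

Claude

*Autonomous unpublished manuscript*

**Abstract.** Finitely many values and gradients come from a convex function with $\beta$-Lipschitz gradient on a Hilbert space exactly when they satisfy one inequality for each ordered pair of points. We study the same question for functions defined only on an open convex set, where the Baillon-Haddad theorem is known to remain valid. To each graph with $N$ vertices, none isolated, we attach explicit data at $N$ points of $\mathbb R^{2N}$. Their least Lipschitz constant over all open convex domains is the clique number, after normalization and up to absolute factors. Hence this constant is NP-hard to approximate within $N^{1-\varepsilon}$. For strongly convex functions with condition number $\kappa$, the whole-space inequalities lose a factor $O(\log\kappa)$, and unless P = NP no polynomial-time test loses only $(\log\kappa)^{1-\varepsilon}$ in all dimensions. Unconditionally, no semidefinite program of polynomial size describes the Gram matrices and values of interpolable data within a constant factor. Finally, on every prescribed proper open convex set in dimension at least two, subsets of bounded size do not determine the constant, even up to a constant factor.

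## 1 Introduction

Let $\mathcal H$ be a real Hilbert space and let $\Omega\subset\mathcal H$ be nonempty, open and convex. We call $f\colon\Omega\to\mathbb R$ *$\beta$-smooth* if it is differentiable and $\nabla f$ is $\beta$-Lipschitz. A *data set* is a finite family $\mathcal D$ of triples $(x_i,f_i,g_i)\in\mathcal H\times\mathbb R\times\mathcal H$, and $f$ *interpolates* $\mathcal D$ if $f(x_i)=f_i$ and $\nabla f(x_i)=g_i$ for all $i$. When $\Omega$ contains the points $x_i$, we set
$$
\beta_\Omega(\mathcal D):=\inf\{\beta>0:\ \text{some $\beta$-smooth convex } f\colon\Omega\to\mathbb R\text{ interpolates }\mathcal D\}.
$$
We write $\beta_*(\mathcal D)$ for the infimum of $\beta_\Omega(\mathcal D)$ over all such $\Omega$. The case $\Omega=\mathcal H$ was solved by Taylor, Hendrickx and Glineur, and by Azagra and Mudarra.

**Theorem 1.1** ([2, 18]). *A data set is interpolated by a $\beta$-smooth convex function on $\mathcal H$ if and only if*
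$$
f_j\ge f_i+\langle g_i,x_j-x_i\rangle+\frac1{2\beta}\|g_i-g_j\|^2\qquad\text{for all } i,j. \tag{1}
$$

Adding (1) for $(i,j)$ and $(j,i)$ gives the Baillon-Haddad theorem [3]. Answering a question of Bauschke and Combettes [4], Pérez-Aros and Vilches proved that this consequence survives on convex sets (see [19] for another proof).

**Theorem 1.2** ([15, Theorem 3.1]). *If $f\colon\Omega\to\mathbb R$ is convex and $\beta$-smooth, then*
$$
\|\nabla f(x)-\nabla f(y)\|^2\le\beta\langle\nabla f(x)-\nabla f(y),x-y\rangle\qquad\text{for all }x,y\in\Omega .
$$

Inequality (1) itself does not survive. Responding to questions of de Klerk, Glineur and Taylor [6], Drori [8] gave a counterexample on a half-plane. He pointed out that realizable inequalities were not known for functions on convex sets, and he derived new necessary conditions for two points. This leaves the problem of what replaces Theorem 1.1 on a convex set.

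The problem matters because an objective is often smooth and convex only on the region where an algorithm works. Theorem 1.2 is enough for some convergence proofs in that setting (see, e.g., [5]). Exact worst-case analysis by performance estimation [9, 18] needs more, namely a description of *all* data that the function class can produce. On the whole space, (1) gives such a description as a small semidefinite program.

Our purpose is to show that convex sets admit no comparable description, even an approximate one. The main result (Theorem 3.1) realizes the clique number of an $N$-vertex graph without isolated vertices, up to normalization and absolute factors, as $\beta_*(\mathcal D)$ for explicit data at $N$ points of $\mathbb R^{2N}$. It has three consequences when the dimension is unrestricted.

1. For every $\varepsilon\in(0,1)$, it is NP-hard to approximate $\beta_*$ within a factor $N^{1-\varepsilon}$ (Corollary 3.1).
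2. For strongly convex functions with condition number $\kappa$, using (1) on a convex set costs a factor $O(\log\kappa)$ in $\beta$. Unless P = NP, no polynomial-time test lowers this to $(\log\kappa)^{1-\varepsilon}$ (Corollary 3.1).
3. With no complexity assumption, every semidefinite description in the Gram matrix and the values that is accurate within a constant factor has superpolynomial size (Corollary 3.2).

We also treat a prescribed domain. Subsets of bounded size determine $\beta_\Omega$ up to a constant factor if and only if $\Omega=\mathcal H$ or $\dim\mathcal H\le1$ (Theorem 4.1).

To our knowledge these results are new, and [8] is the closest earlier work. Rubbens and Hendrickx [16] study interpolation conditions for other classes. Drake [7] proves finiteness principles for smooth convex functions on $\mathbb R^n$ when only values are prescribed, assuming strong convexity if $n\ge2$. NP-hardness is also known for recognizing properties of a *given* function, such as self-concordance [14]. In our problem the function is unknown.

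Section 2 collects the tools. Section 3 proves the main theorem and its corollaries, and Section 4 deals with prescribed domains. We close with some remarks on the scope of the results.

## 2 Notation and Preliminaries

For a differentiable convex function $f$ we write
$$
D_f(y,x):=f(y)-f(x)-\langle\nabla f(x),y-x\rangle,\qquad S_f(y,x):=\langle\nabla f(y)-\nabla f(x),y-x\rangle .
$$
Our lower bounds on interpolation constants rest on the following weighted form of Theorem 1.2. The device of summing weighted inequalities along a subdivided segment is taken from [8].

**Lemma 2.1.** *Let $f\colon\Omega\to\mathbb R$ be convex and $\beta$-smooth. For all $x,y\in\Omega$ and $\varepsilon>0$,*
$$
\|\nabla f(y)-\nabla f(x)\|^2\le\beta\log(1+1/\varepsilon)\,\big(D_f(y,x)+\varepsilon S_f(y,x)\big).
$$

*Proof.* Let $z_k=x+\frac km(y-x)$, $v_k=\nabla f(z_k)-\nabla f(z_{k-1})$ and $c_k=\varepsilon+1-k/m$. Theorem 1.2 gives $m\|v_k\|^2\le\beta\langle v_k,y-x\rangle$. By the Cauchy-Schwarz inequality,
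$$
\Big\|\sum_{k=1}^m v_k\Big\|^2\le\beta\Big(\sum_{k=1}^m\frac1{mc_k}\Big)\sum_{k=1}^mc_k\langle v_k,y-x\rangle .
$$
The sum in parentheses tends to $\log(1+1/\varepsilon)$ as $m\to\infty$. After summation by parts, the last sum equals
$$
\varepsilon S_f(y,x)+\frac1m\sum_{k=1}^{m-1}\langle\nabla f(z_k)-\nabla f(x),y-x\rangle,
$$
which tends to $\varepsilon S_f(y,x)+D_f(y,x)$. ∎

To build interpolants we use a smooth maximum (cf. [1]). Fix a $C^\infty$ function $\chi$ with $0\le\chi''\le2$ and $\chi(t)=t_+:=\max\{t,0\}$ for $|t|\ge1/2$. Then $0\le\chi'\le1$ and $\chi(t)\ge t_+$. The next lemma is immediate from the chain rule.

**Lemma 2.2.** *Let $v,q_1,\dots,q_k$ be $C^\infty$ near a set $X\subset\mathbb R^n$. Suppose that the sets $A_i:=\{x\in X: q_i(x)-v(x)\ge-1/2\}$ are pairwise disjoint, and put $\varphi:=v+\sum_i\chi(q_i-v)$. Then $\varphi=v$ near each point of $X\setminus\bigcup_iA_i$, and $\varphi=q_i$ near each point of $X$ where $q_i-v\ge1$. On $A_i$, with $\chi',\chi''$ evaluated at $q_i-v$,*
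$$
\nabla^2\varphi=(1-\chi')\nabla^2v+\chi'\nabla^2q_i+\chi''\,\nabla(q_i-v)\otimes\nabla(q_i-v).
$$

The remaining facts are needed only for the corollaries. A set has a *semidefinite lift of size $r$* if it is a linear image of an affine section of the cone of positive semidefinite $r\times r$ matrices. The *psd rank* of a nonnegative matrix $M$ is the least $r$ such that $M_{ab}=\operatorname{tr}(X_aY_b)$ with positive semidefinite $r\times r$ matrices $X_a,Y_b$. The degree of a function on $\{0,1\}^m$ is its degree as a multilinear polynomial.

**Proposition 2.1.**

(i) ([20]) *For each $\eta\in(0,1/2)$, it is NP-hard to distinguish $n$-vertex graphs with clique number at most $n^\eta$ from those with clique number at least $n^{1-\eta}$.*

(ii) ([11]) *Let $\mathcal K$ have a semidefinite lift of size $r$. Given finitely many points $p_a\in\mathcal K$ and affine functions $h_b$ that are nonnegative on $\mathcal K$, the matrix $(h_b(p_a))$ has psd rank at most $r+1$.*

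(iii) ([13, Theorem 1.8]) *Suppose that $h\colon\{0,1\}^m\to[0,\infty)$ is not a sum of squares of functions of degree at most $d/2$. Then there is $c>0$ such that, for all $p\ge2m$, the matrix $(h(\xi_S))$ has psd rank at least $c(p/\log p)^{(d-2)/4}$. Here $S$ ranges over the $m$-element subsets of $\{1,\dots,p\}$, $\xi$ ranges over $\{0,1\}^p$, and $\xi_S$ is the restriction of $\xi$ to $S$.*

(iv) ([12, 17]) *For each even $d\ge4$ there are $m$ and indicators $c_1,\dots,c_M\colon\{0,1\}^m\to\{0,1\}$ of parity equations in three variables with the following properties. Their average is at most $3/5$ everywhere. There is a linear functional $\Lambda$ on the functions of degree at most $d$ such that $\Lambda(1)=1$, $\Lambda(u^2)\ge0$ for $\deg u\le d/2$, and $\Lambda(c_ju)=\Lambda(u)$ for all $j$ and $\deg u\le d-3$.*

Item (ii) is the factorization theorem in the form we need. Pass to the smallest face of the semidefinite cone that contains the lift, so that Slater's condition holds. Duality then writes each $h_b$ on the lift as $\operatorname{tr}(XY_b)$ plus a nonnegative constant, with $Y_b\succeq0$.

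## 3 Interpolation constants and clique numbers

Let $\Gamma$ be a graph on $\{1,\dots,n\}$, $n\ge2$, and let $w\in[0,1]^n$. The weighted clique number is
$$
W(w):=\max\Big\{\sum_{i\in K}w_i:\ K\text{ is a clique of }\Gamma\Big\}.
$$
Write $i\to j$ if $i<j$ and $i,j$ are adjacent. Let $B_i$ be the set of all $j\ne i$ for which $i\to j$ fails. Put
$$
T:=12n\lceil\log_2(2n)\rceil,\qquad Q:=2^T,\qquad R:=Q^{11},\qquad
d_{ij}:=\begin{cases}0,&j=i,\\ 20,&i\to j,\\ Q^{10},&j\in B_i.\end{cases}
$$
With $e_1,\dots,e_n$ the standard basis, define the data set $\mathcal D(\Gamma,w)$ in $\mathbb R^n\times\mathbb R^n$ by
$$
x_i:=(Re_i,0),\qquad f_i:=0,\qquad g_i:=\Big(-\frac1R\sum_jd_{ij}e_j,\ \sqrt{w_i}\,e_i\Big).
$$
Note that $\langle g_i,x_j-x_i\rangle=-d_{ij}$.

**Theorem 3.1.** *If $\Gamma$ has no isolated vertex, then for every $w\in[0,1]^n$*
$$
10^{-4}\,W(w)\ \le\ T\,\beta_*(\mathcal D(\Gamma,w))\ \le\ 10^4\max\{W(w),1\}.
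$$
*Moreover, on some open convex set there is an interpolant that is $10^4\max\{W(w),1\}/T$-smooth and $1/(4R^2)$-strongly convex.*

The first consequence concerns the accuracy of polynomial-time tests.

**Corollary 3.1.** *Consider inputs consisting of a rational data set $\mathcal D$ with $N$ points in $\mathbb R^{2N}$ and rationals $\beta,\mu>0$ with $\kappa:=\beta/\mu\ge3$. Call the input* admissible *if a $\beta$-smooth, $\mu$-strongly convex function on some open convex set interpolates $\mathcal D$.*

(a) *For every $\varepsilon\in(0,1)$, it is NP-hard to distinguish admissible inputs from those with*
$$\beta_*(\mathcal D)>\beta\max\{N,\log\kappa\}^{1-\varepsilon}.$$

(b) *Admissible inputs can be distinguished in polynomial time from those with*
$$\beta_*(\mathcal D)>\beta\lceil\log_2(1+2\kappa)\rceil.$$

Performance estimation uses the variable $Z(\mathcal D)$, which consists of the Gram matrix of $x_1,\dots,x_N,g_1,\dots,g_N$ and the values $f_1,\dots,f_N$. The inequalities (1) are linear in $Z(\mathcal D)$, so on the whole space there is an exact semidefinite description of size $O(N^2)$.

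**Corollary 3.2.** *Fix $C\ge1$. For each $N$, let $\mathcal S_N$ be a set with a semidefinite lift of size $r_N$ such that all data sets with $N$ points in $\mathbb R^{2N}$ satisfy*
$$
\beta_*(\mathcal D)\le1\ \Longrightarrow\ Z(\mathcal D)\in\mathcal S_N\ \Longrightarrow\ \beta_*(\mathcal D)\le C .
$$
*Then $r_N$ grows faster than every power of $N$.*

**Example 3.1.** Take $w=(1,\dots,1)$. Then $2\le\|g_i-g_j\|^2\le3$ for $i\ne j$. By Theorem 1.1, the whole-space constant lies in $[1/20,3/40]$ for every graph with an edge, whereas $\beta_*$ follows the clique number. For the complete graph, $\beta_*\ge10^{-4}n/T$. Yet any $k$ of its triples have $\beta_*\le10^4k/T$, as one sees by setting the other weights to zero.

We prove Theorem 3.1 through two lemmas. The first shows that a clique forces any interpolant to change its gradient many times along one polygonal path, on which the Bregman distances have a bounded sum. The second builds a bounded convex function with enough curvature to permit these changes for all cliques at once.

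**Lemma 3.1.** *Suppose that $\Gamma$ has no isolated vertex. If a $\beta$-smooth convex function $f$ on an open convex set interpolates $\mathcal D(\Gamma,w)$, then $W(w)\le3000\,\beta T$.*

*Proof.* Since $W(w)\le n\le T$, we may assume $\beta\le1$. There is a clique of maximal weight with $m\ge2$ vertices. To lighten notation, call them $1,\dots,m$, keeping their order. Put $\theta=1/m$ and
$$
h_m:=x_m,\qquad h_l:=\theta x_l+(1-\theta)h_{l+1}\quad(l<m).
$$
Since $h_{l+1}\in\operatorname{conv}\{x_{l+1},\dots,x_m\}$, we have
$$
f(h_{l+1})\le0,\qquad\langle g_l,h_{l+1}-x_l\rangle=-20. \tag{2}
$$

We first compare $\nabla f(h_l)$ with $g_l$. The function $p(t):=D_f(x_l+t(h_{l+1}-x_l),x_l)$ is convex and nondecreasing on $[0,1]$, and $p(1)\le20$ by (2). Hence
$$
D_f(h_l,x_l)+\theta S_f(h_l,x_l)\le p(1-\theta)+\theta p'(1-\theta)\le p(1)\le20 .
$$
Lemma 2.1 with $\varepsilon=\theta$ gives
$$
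\sum_{l=1}^m\|\nabla f(h_l)-g_l\|^2\le20\beta m\log(1+m)\le2\beta T. \tag{3}
$$

Next we compare consecutive points of the path. We have $h_{l+1}-h_l=\theta(h_{l+1}-x_l)$ and $\langle\nabla f(h_l),h_{l+1}-x_l\rangle=p'(1-\theta)-20\ge-20$. Therefore
$$
D_f(h_{l+1},h_l)\le f(h_{l+1})-f(h_l)+20\theta .
$$
As $f(h_m)=0$ and $f(h_1)\ge\langle g_1,h_1-x_1\rangle\ge-20$, summation yields $\sum_{l<m}D_f(h_{l+1},h_l)\le40$. Since $\beta\le1$, we also have $\sum_{l<m}S_f(h_{l+1},h_l)\le2m\theta^2R^2\le R^2$. Lemma 2.1 with $\varepsilon=R^{-2}$, together with $\log(1+R^2)\le23T$, gives
$$
\sum_{l<m}\|\nabla f(h_{l+1})-\nabla f(h_l)\|^2\le23\cdot41\,\beta T=943\,\beta T. \tag{4}
$$
Finally, $\|g_{l+1}-g_l\|^2\ge w_l+w_{l+1}$. By (3) and (4),
$$
W(w)\le\sum_{l<m}\|g_{l+1}-g_l\|^2\le3(2+943+2)\beta T\le3000\,\beta T.\qquad∎
$$

For the upper bound we work on the simplex $\Delta:=\operatorname{conv}\{e_1,\dots,e_n\}$. Put
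$$
V:=\max\{W(w),1\},\qquad\delta:=Q^{-10},\qquad\tau:=\log Q,\qquad\alpha_j:=\frac1{12}\Big(\frac{w_j}V+\frac1n\Big).
$$
Then $\tau\ge T/2\ge n$, and $\sum_{j\in K}\alpha_j\le1/6$ for every clique $K$. Define the affine functions
$$
a_j(\lambda):=\delta+\lambda_j,\qquad b_j(\lambda):=\delta+\sum_{k\in B_j}\lambda_k ,
$$
which take values in $[\delta,2]$ on $\Delta$. On a neighborhood of $\Delta$, set
$$
\zeta_j:=\big(Q^{14}a_j^2b_j\big)^{\alpha_j},\qquad P:=\sum_{K}\prod_{j\in K}\zeta_j,\qquad\psi:=-\frac1\tau\log P ,
$$
where $K$ runs over all cliques, including the empty one. Thus $P$ is the partition function of the hard-core model on the complement of $\Gamma$.

**Lemma 3.2.**

(i) *On $\Delta$ we have $-3\le\psi\le0$, $\|\nabla\psi\|\le\delta^{-1}$ and $0\preceq\nabla^2\psi\preceq\delta^{-2}I$.*

(ii) *The sets $U_i:=\{\lambda\in\Delta: a_i\ge Q^8b_i\}$ are pairwise disjoint. On $U_i$, for all $u\in\mathbb R^n$,*
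$$
\langle\nabla^2\psi\,u,u\rangle\ge\frac{w_i}{144\,V\tau}\,\big\langle\nabla\log(a_i/b_i),u\big\rangle^2 .
$$

*Proof.* (i) The bound on $\psi$ follows from $1\le P\le2^n(8Q^{14})^{1/6}\le Q^3$.

Fix $\lambda\in\Delta$ and a unit vector $u$. Let $r_j:=\langle\nabla\log a_j,u\rangle$ and $s_j:=\langle\nabla\log b_j,u\rangle$, and put
$$
X_K:=\sum_{j\in K}\alpha_j(2r_j+s_j),\qquad Y_K:=\sum_{j\in K}\alpha_j(2r_j^2+s_j^2).
$$
The first and second derivatives of $\log\prod_{j\in K}\zeta_j$ in the direction $u$ are $X_K$ and $-Y_K$. Choose a random clique $K$ with probability $P^{-1}\prod_{j\in K}\zeta_j$. Then
$$
\tau\langle\nabla\psi,u\rangle=-\mathbb E X_K,\qquad\tau\langle\nabla^2\psi\,u,u\rangle=\mathbb E Y_K-\operatorname{Var}X_K .
$$
By the Cauchy-Schwarz inequality, $X_K^2\le\big(3\sum_{j\in K}\alpha_j\big)Y_K\le Y_K/2$. Consequently,
$$
\tfrac12\,\mathbb E Y_K\le\tau\langle\nabla^2\psi\,u,u\rangle\le\mathbb E Y_K. \tag{5}
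$$
Since $|r_j|,|s_j|\le\sqrt n/\delta$, we have $|X_K|\le\sqrt n/(2\delta)$ and $Y_K\le n/(2\delta^2)$. As $\tau\ge n$, this proves (i).

(ii) On $U_i$ we have
$$
a_i\ge Q^{-2},\qquad a_j\le b_i\le2Q^{-8}\quad(j\in B_i). \tag{6}
$$
If $i<j$, then $i\in B_j$, so (6) shows that $U_i\cap U_j=\emptyset$.

Let $\lambda\in U_i$. By (6), $\zeta_i\ge1$, while for $j\in B_i$
$$
\zeta_j\le(8Q^{-2})^{\alpha_j}\le Q^{-1/(12n)}\le\frac1{2n}.
$$
Removing $j$ maps the cliques containing $j$ injectively to cliques, so $\mathbb P(j\in K)\le\zeta_j$. Hence $K\cap B_i=\emptyset$ with probability at least $1/2$.

Every vertex outside $B_i\cup\{i\}$ is adjacent to $i$. The cliques disjoint from $B_i$ therefore come in pairs $K'$, $K'\cup\{i\}$ with $i\notin K'$, and the second is $\zeta_i\ge1$ times as likely as the first. It follows that $\mathbb P(i\in K)\ge1/4$. Now (5) gives
$$
\langle\nabla^2\psi\,u,u\rangle\ge\frac{\alpha_i}{8\tau}(2r_i^2+s_i^2).
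$$
To conclude, use $\alpha_i\ge w_i/(12V)$ and $2r_i^2+s_i^2\ge\frac23(r_i-s_i)^2$. ∎

*Proof of Theorem 3.1.* The lower bound follows from Lemma 3.1. Put $\beta:=10^4V/T$. We construct the interpolant in three steps.

*Step 1: the values and the first components of the gradients.* Let
$$
v(\lambda):=\psi(\lambda)+\tfrac12\|\lambda\|^2-\tfrac32,\qquad q_i(\lambda):=-\sum_jd_{ij}\lambda_j+\tfrac12\|\lambda-e_i\|^2 .
$$
On $\Delta$ we have $-9/2\le v\le-1$ and $\|\lambda-e_i\|^2\le2$. Thus $\sum_jd_{ij}\lambda_j\le6$ on the set $A_i:=\{\lambda\in\Delta:q_i-v\ge-1/2\}$. This forces $\lambda_i\ge7/10$ and $b_i\le7\delta$, so
$$
a_i/b_i\ge Q^{10}/10>Q^9\quad\text{on }A_i. \tag{7}
$$
In particular $A_i\subset U_i$, and the sets $A_i$ are pairwise disjoint. Let $\varphi$ be the function of Lemma 2.2. Since $q_i(e_i)-v(e_i)\ge1$, we get
$$
\varphi(e_i)=0,\qquad\nabla\varphi(e_i)=-\sum_jd_{ij}e_j. \tag{8}
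$$
Lemma 3.2(i) gives $\|\nabla(q_i-v)\|\le3\sqrt n/\delta$ on $\Delta$. Hence, on $\Delta$,
$$
I\preceq\nabla^2\varphi\preceq(1+\delta^{-2}+18n\delta^{-2})I\preceq Q^{21}I. \tag{9}
$$

*Step 2: the second components of the gradients.* Fix a $C^\infty$ function $\vartheta$ that equals $0$ on $(-\infty,0]$, equals $1$ on $[1,\infty)$ and satisfies $0\le\vartheta'\le2$. Define
$$
G(\lambda):=\sum_i\sqrt{w_i}\;\vartheta\big(\tau^{-1}\log(a_i/b_i)-8\big)\,e_i .
$$
By (7) and the disjointness of the sets $U_i$, we have $G(e_i)=\sqrt{w_i}\,e_i$.

Suppose that the derivative $G'(\lambda)$ is nonzero at some $\lambda\in\Delta$. Then $Q^8<a_i/b_i<Q^9$ for some $i$. So $\lambda\in U_i\setminus A_i$, and $\lambda$ lies in no other $U_j$. Only the $i$-th component of $G$ has a nonzero derivative at $\lambda$, and $\varphi=v$ near $\lambda$. By Lemma 3.2(ii),
$$
\|G'(\lambda)u\|^2\le\frac{4w_i}{\tau^2}\big\langle\nabla\log(a_i/b_i),u\big\rangle^2\le\frac{576V}\tau\langle\nabla^2\psi\,u,u\rangle .
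$$
Since $576V/\tau\le\beta/8$, we obtain at every point of $\Delta$
$$
\|G'(\lambda)u\|^2\le\frac\beta8\langle\nabla^2\varphi\,u,u\rangle. \tag{10}
$$

*Step 3: the interpolant.* Near $R\Delta\times\{0\}$, define
$$
f(z,y):=\varphi(z/R)+\langle G(z/R),y\rangle+\frac\beta4\|y\|^2 .
$$
By (8) and Step 2, $f$ interpolates $\mathcal D(\Gamma,w)$. For $\lambda\in\Delta$, its second derivative at $(R\lambda,0)$ in the direction $(Ru,u')$ is
$$
\langle\nabla^2\varphi\,u,u\rangle+2\langle G'(\lambda)u,u'\rangle+\frac\beta2\|u'\|^2 .
$$
By (10), the middle term is at most $\frac12\langle\nabla^2\varphi\,u,u\rangle+\frac\beta4\|u'\|^2$ in absolute value. Using (9), $R^2=Q^{22}$ and $\beta\ge2/Q$, we find
$$
\frac1{2R^2}I\preceq\nabla^2f\preceq\frac{3\beta}4I\quad\text{on }R\Delta\times\{0\}.
$$
This set is compact and convex, and $\nabla^2f$ is continuous. Hence $\frac1{4R^2}I\preceq\nabla^2f\preceq\beta I$ on an open convex neighborhood of it. ∎

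*Proof of Corollary 3.1.* (a) Fix a rational $\eta\in(0,\varepsilon/2)$ and consider the graphs of Proposition 2.1(i). We may assume that $n$ is large. We may also assume that no vertex is isolated: start from a smaller $\eta$ and add a vertex adjacent to all the others. Take
$$
w=(1,\dots,1),\qquad\mathcal D=\mathcal D(\Gamma,w),\qquad\beta=10^4\lceil n^\eta\rceil/T,\qquad\mu=1/(4R^2).
$$
These numbers are rational, have $O(n\log n)$ bits and are computable in polynomial time. Also $3\le\kappa\le Q^{23}$, so $\max\{n,\log\kappa\}\le23T$.

If the clique number is at most $n^\eta$, the input is admissible by Theorem 3.1. If it is at least $n^{1-\eta}$, the same theorem gives $\beta_*(\mathcal D)/\beta\ge10^{-9}n^{1-2\eta}$. This exceeds $(23T)^{1-\varepsilon}$ for large $n$.

(b) If $f$ is $\beta$-smooth and $\mu$-strongly convex, then $S_f(y,x)\le\beta\|y-x\|^2\le2\kappa D_f(y,x)$. Lemma 2.1 with $\varepsilon=1/(2\kappa)$ yields
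$$
\|\nabla f(y)-\nabla f(x)\|^2\le2\beta\log(1+2\kappa)D_f(y,x).
$$
So admissible inputs satisfy (1) with the constant $\beta':=\beta\lceil\log_2(1+2\kappa)\rceil$. By Theorem 1.1, any data set that passes this test has $\beta_*\le\beta'$. ∎

*Proof of Corollary 3.2.* Put $C':=10^8C$ and fix an integer $s$ with $(5/3)^s>C'$. We use a consistency graph in the manner of [10]. Its vertices are the assignments of values in $\{0,1\}$ to at most $3s$ out of $p$ variables. Two distinct vertices are adjacent when they agree on their common variables. Given a large $N$, take the largest $p$ for which there are at most $N$ vertices, and add copies of the empty assignment until there are exactly $N$. The resulting graph $\Gamma$ has no isolated vertex, and $N=O(p^{3s})$.

For $\xi\in\{0,1\}^p$, the vertices that agree with $\xi$ form a clique $K_\xi$, and every clique lies in one of these. Hence $W(w)=\max_\xi w(K_\xi)$, where $w(K):=\sum_{i\in K}w_i$.

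Let $\mathcal D_w$ be $\mathcal D(\Gamma,w)$ with all gradients multiplied by $10^{-4}T$. The values are zero, so this multiplies $\beta_*$ by $10^{-4}T$. The map $w\mapsto Z(\mathcal D_w)$ is affine. Therefore
$$
\mathcal K:=\{w\in[0,1]^N:Z(\mathcal D_w)\in\mathcal S_N\}
$$
has a semidefinite lift of size $r_N+2N$. By Theorem 3.1, every $w\in[0,1]^N$ satisfies
$$
W(w)\le1\ \Longrightarrow\ w\in\mathcal K\ \Longrightarrow\ W(w)\le C'. \tag{11}
$$

Fix any even $d\ge6s$, and take $m$, $c_j$ and $\Lambda$ from Proposition 2.1(iv). Set
$$F:=\Big(\frac5{3M}\sum_{j=1}^Mc_j\Big)^s.$$
Then $0\le F\le1$ and $\Lambda(F)=(5/3)^s>C'$. Thus $h:=C'-F$ is nonnegative, but it is not a sum of squares of functions of degree at most $d/2$.

Expanding the power shows that $F$ is a nonnegative combination of indicators of assignments to at most $3s$ variables. So for each $m$-element set $S\subset\{1,\dots,p\}$ there is $w^S\ge0$ with $w^S(K_\xi)=F(\xi_S)$ for all $\xi$. In particular $W(w^S)\le1$, and hence $w^S\in[0,1]^N$.

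By (11), the points $w^S$ belong to $\mathcal K$, and the affine functions $w\mapsto C'-w(K_\xi)$ are nonnegative on $\mathcal K$. Their values at the points $w^S$ form the matrix $(h(\xi_S))$. Proposition 2.1(ii) and (iii) give, for all large $N$,
$$
r_N+2N+1\ge c\,(p/\log p)^{(d-2)/4}.
$$
Here $c>0$ is independent of $N$, the integer $d$ is arbitrary, and $N=O(p^{3s})$ with $s$ fixed. The claim follows. ∎

## 4 Interpolation on a prescribed convex set

The interpolants above live on thin sets of growing dimension. We now show that conditions on boundedly many points already fail, by an unbounded factor, on a half-plane or a disc.

**Theorem 4.1.** *Let $\Omega$ be a nonempty open convex subset of a Hilbert space $\mathcal H$. The following assertions are equivalent.*

(a) *$\Omega=\mathcal H$ or $\dim\mathcal H\le1$.*

(b) *For every data set $\mathcal D$ with points in $\Omega$, the constant $\beta_\Omega(\mathcal D)$ is the maximum of $\beta_\Omega(\mathcal D')$ over the subsets $\mathcal D'\subset\mathcal D$ with at most two triples.*

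(c) *There are $k\in\mathbb N$ and $C>0$ such that every data set $\mathcal D$ with points in $\Omega$ satisfies*
$$
\beta_\Omega(\mathcal D)\le C\max\{\beta_\Omega(\mathcal D'):\mathcal D'\subset\mathcal D,\ |\mathcal D'|\le k\}.
$$

We first construct an example in the plane, and then place it near the boundary of $\Omega$.

**Lemma 4.1.** *Let $k\ge1$ be an integer and let $M\ge1$. There are $\eta>0$, a finite set $E\subset\mathbb R\times[0,\infty)$ and a data set $\mathcal D$ with points in $E$ such that:*

(i) *no $M$-smooth convex function on an open convex set containing $E$ interpolates $\mathcal D$;*

(ii) *every subset of at most $k$ triples of $\mathcal D$ is interpolated by a $10^3k^2$-smooth convex function on $\Pi:=\mathbb R\times(-\eta,\infty)$.*

*Proof.* Put $\rho:=k+4$ and fix an integer $N>1+64M^2(\rho^2+1)$. For $l=0,\dots,N$, let
$$
\sigma_l:=50M\rho\,2^l,\qquad t_l:=e^{\sigma_l^2},\qquad x_l:=(t_l,\rho),\qquad h_l:=(t_l,0),
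$$
$$
\ell_l(t,y):=k+2-\frac t{t_l}+(\rho-\sigma_l)y-\frac{\rho^2}2 .
$$
Note that $t_{l+1}=t_l^4$ and $\sum_l1/t_l\le1$. Let $\mathcal D$ consist of the triples $(x_l,\ell_l(x_l),\nabla\ell_l)$, let $E$ consist of all the $x_l$ and $h_l$, and let $\eta:=1/(2\sigma_N)$.

(i) Suppose that $f$ is such an interpolant. Its tangent function at $x_l$ is $\ell_l$, so
$$
0\le f(h_l)-\ell_l(h_l)\le M\rho^2/2,\qquad\|\nabla f(h_l)-\nabla\ell_l\|\le M\rho .
$$
Since $\ell_l(h_l)$ does not depend on $l$, any two values $f(h_l)$ differ by at most $M\rho^2/2$. Moreover,
$$
\|\nabla f(h_l)-\nabla f(h_{l-1})\|\ge\sigma_l/2-2M\rho\ge\sigma_l/4 .
$$
For $1\le l<N$, convexity gives $\partial_tf(h_l)\le M\rho^2/(2(t_{l+1}-t_l))$, and hence
$$
D_l:=D_f(h_{l-1},h_l)\le f(h_{l-1})-f(h_l)+\frac{M\rho^2}{2t_l}.
$$
Thus $\sum_{l=1}^{N-1}D_l\le M\rho^2$.

Apply Lemma 2.1 with $\varepsilon=t_l^{-3}$. As $S_f(h_{l-1},h_l)\le Mt_l^2$ and $\log(1+t_l^3)\le4\sigma_l^2$, we get
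$$\sigma_l^2/16\le4M\sigma_l^2(D_l+M/t_l).$$
Dividing by $\sigma_l^2$ and summing gives $N-1\le64M^2(\rho^2+1)$, a contradiction.

(ii) Fix a $C^\infty$ probability density $\gamma\le8$ supported in $[1/2,3/4]$. On $\Pi$ define
$$
u_l(t,y):=\int\gamma(s)\,\big(y+\sigma_l^{-1}-t\,t_l^{-s}\big)_+\,ds .
$$
Write $Y:=y+\sigma_l^{-1}>1/(2\sigma_l)$ and $\xi:=t/Y$. Then $u_l=Y\Phi(\xi)$, where $\Phi''(\xi)=\gamma(\sigma_l^{-2}\log\xi)/(\sigma_l\xi)^2$ for $\xi>1$ and $\Phi''=0$ otherwise. So $u_l$ is $C^\infty$, and
$$
0\preceq\nabla^2u_l=\frac{\Phi''(\xi)}Y\,(1,-\xi)\otimes(1,-\xi)\preceq\frac{32}{\sigma_l}I .
$$
With $c_l:=\int\gamma(s)t_l^{-s}\,ds\le t_l^{-1/2}$, we also have
$$
u_l\ge0,\qquad u_l\ge y+\sigma_l^{-1}-c_lt. \tag{12}
$$
The first inequality is an equality where $\xi\ge t_l^{3/4}$, and in particular at $x_j$ for $j\ge l$. The second is an equality where $\xi\le t_l^{1/2}$, and in particular at $x_j$ for $j<l$.

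Given indices $l_1<\dots<l_p$ with $1\le p\le k$, put
$$
v(t,y):=\frac{y^2}2+\chi(-t)-\sigma_{l_p}y+\sum_{j=2}^p(\sigma_{l_j}-\sigma_{l_{j-1}})\,u_{l_j}(t,y).
$$
This function is convex and $32k$-smooth on $\Pi$. Fix $l=l_i$. Use the first inequality in (12) for the terms with $j\le i$, and the second for those with $j>i$. This gives
$$
v-\ell_l\ge\tfrac12(y-\rho)^2+\chi(-t)+(t_l^{-1}-c)\,t+b-k-2,
$$
with equality at $x_l$, for constants $b,c$ satisfying
$$
0\le b\le k,\qquad0\le c\le\sum_{j>l}\sigma_jt_j^{-1/2}\le t_l^{-1}\sum_{j>l}\sigma_je^{-\sigma_j^2/4}\le t_l^{-1}.
$$
Since $\chi(-t)\ge(-t)_+$ and $\chi(-t_l)=0$, it follows that
$$
v-\ell_l\ge\tfrac12(y-\rho)^2-k-2\quad\text{on }\Pi,\qquad(v-\ell_l)(x_l)\le-1. \tag{13}
$$

Let $A_l:=\{z\in\Pi:(v-\ell_l)(z)\le1/2\}$. By (13), a point of $A_l$ has $(y-\rho)^2\le2k+5$, so $y\ge1$. The closed unit disc around it therefore lies in $\Pi$. Take a step of length one against the gradient of $v-\ell_l$. The descent lemma and (13) give
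$$
\|\nabla(v-\ell_l)\|\le\tfrac12+(k+2)+16k\le20k\quad\text{on }A_l .
$$
For $j\ne l$ we have $\|\nabla\ell_l-\nabla\ell_j\|\ge\sigma_0>40k$, so the sets $A_{l_1},\dots,A_{l_p}$ are pairwise disjoint. By Lemma 2.2, the Hessian of $v+\sum_i\chi(\ell_{l_i}-v)$ lies between $0$ and $(32k+800k^2)I$ on $\Pi$. By (13), this function equals $\ell_{l_i}$ near $x_{l_i}$ for each $i$. ∎

*Proof of Theorem 4.1.*

(a) ⇒ (b): For $\Omega=\mathcal H$ this follows from Theorem 1.1. If $\Omega$ is an interval, a nondecreasing $\beta$-Lipschitz derivative extends to $\mathbb R$ by constants, so $\beta_\Omega=\beta_{\mathbb R}$.

(b) ⇒ (c): Take $k=2$ and $C=1$.

(c) ⇒ (a): Suppose that $\Omega\ne\mathcal H$ and $\dim\mathcal H\ge2$. Given $k$ and $C$, apply Lemma 4.1 with $M>\max\{1,10^3k^2C\}$.

Fix $z_0\in\Omega$ and let $d:=\operatorname{dist}(z_0,\mathcal H\setminus\Omega)\in(0,\infty)$. For $r>0$, choose $z_1\notin\Omega$ with $\|z_1-z_0\|<d+r\eta/2$. By separation, there is a unit vector $\nu$ with $\langle z-z_1,\nu\rangle>0$ for all $z\in\Omega$. Choose a unit vector $e\perp\nu$ and set
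$$
o:=z_0-(d-r\eta/2)\nu,\qquad J(t,y):=o+r(te+y\nu).
$$
Then
$$
\langle z-o,\nu\rangle>-r\eta\qquad\text{for all }z\in\Omega. \tag{14}
$$
For $(t,y)\in E$ we have
$$
\|J(t,y)-z_0\|^2=d^2-2dr(y+\eta/2)+r^2\big(t^2+(y+\eta/2)^2\big).
$$
Fix $r$ so small that this is less than $d^2$ on the finite set $E$. Then $J(E)\subset\Omega$.

Replace each triple $(x,a,(g',g''))$ of $\mathcal D$ by $(Jx,\ r^2a,\ r(g'e+g''\nu))$, and call the result $\widetilde{\mathcal D}$. If $f$ is an interpolant from Lemma 4.1(ii), then
$$
z\mapsto r^2f\big(\langle z-o,e\rangle/r,\ \langle z-o,\nu\rangle/r\big)
$$
is defined on $\Omega$ by (14). It is convex and $10^3k^2$-smooth, and it interpolates the corresponding triples of $\widetilde{\mathcal D}$.

On the other hand, suppose that an $M$-smooth convex function $F$ on $\Omega$ interpolated all of $\widetilde{\mathcal D}$. Then $r^{-2}F\circ J$, defined on $J^{-1}(\Omega)\supset E$, would contradict Lemma 4.1(i). Hence $\beta_\Omega(\widetilde{\mathcal D})\ge M>10^3k^2C$, and (c) fails. ∎

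## 5 Conclusions and final remarks

The Baillon-Haddad inequality is the same on every open convex set, but the full set of constraints on finitely many values and gradients is not. Applied at points that are absent from the data, that inequality produces enough constraints to measure the clique number of a graph. For strongly convex functions in unrestricted dimension, using (1) with $\beta$ enlarged by a factor $O(\log\kappa)$ is therefore nearly the best polynomial-time test, unless P = NP.

These results concern descriptions of the whole function class. They do not rule out a tight analysis of a particular algorithm, whose data have additional structure. The hard instances have dimension $2N$, their interpolants live on thin neighborhoods of a simplex, and their condition numbers are exponentially large. By Corollary 3.1(b), a gap polynomial in $N$ requires $\log\kappa$ to be at least polynomial in $N$. We leave open whether computing $\beta_*$ is hard in fixed dimension, and whether computing $\beta_\Omega$ is hard when $\Omega$ is a ball or a half-space.
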